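\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cb}{\overline{\mathbb{C}}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\RK}{\mathcal{RK}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\gR}{\gamma_{\mathbb{R}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Asymptotically optimal shifts for the global extended-rational Arnoldi
approximation of the exponential of a positive definite matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal shifts for the global extended-rational Arnoldi method}
\institute{}
\maketitle

\begin{abstract}
The global extended-rational Arnoldi method approximates $e^{-tA}V$ by combining $m$
shifted solves with $m$ products by $A$. For purely rational Krylov subspaces, real
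shifts are known to be asymptotically optimal. We show that this is no longer true when
about $\theta m$ products are added, for any fixed $\theta>0$. We consider the error,
uniform in $t\ge0$, in the worst case over Hermitian matrices with spectrum in a given
interval $[a,b]\subset(0,\infty)$. Its smallest value is $e^{-\gamma m}$ up to powers of
$m$, where $\gamma$ is given by explicit integrals. This rate requires the shifts to
approach an explicit distribution on a segment of the imaginary axis. In large dimension,
no deterministic algorithm with as many products and solves, and with shifts outside
$[a,b]$, has a better rate. The best rate for real shifts is strictly worse, and it is
attained by repeating finitely many negative shifts. For $\theta=1$ and $b\le10a$, it is
attained by the single shift $-(ab)^{2/3}/(a^{1/3}+b^{1/3})$. For $\theta\ge1$ and large
$b/(a\theta^2)$ we give an expansion of both rates, whose first two terms agree.
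\end{abstract}

\section{Introduction}
Let $A\in\C^{n\times n}$ be a Hermitian matrix with spectrum in $E=[a,b]$, where $0<a<b$,
let $\kappa=b/a$, and let $V\in\C^{n\times p}$. We study the approximation of
\begin{equation}\label{U}
U(t)=e^{-tA}V,\qquad t\ge0,
\end{equation}
from one subspace that serves for all times. This task occurs in parabolic problems and in
transient electromagnetic modelling \cite{DKZ,GS2}; see \cite{Survey} for a recent survey.
The usual subspaces are the polynomial \cite{Saad}, extended \cite{DK} and rational
\cite{Ruhe,Guettel} Krylov subspaces. Bentbib, El Ghomari and Jbilou \cite{BEJ} use the
global extended-rational Krylov subspace, which is the case $k=m$ of
\begin{equation}\label{space}
\RK_{k,m}(A,V)=\operatorname{span}\Big\{V,\ldots,A^{k-1}V,\ (A-s_1I)^{-1}V,\ldots,
\prod_{j=1}^m(A-s_jI)^{-1}V\Big\}.
\end{equation}

For purely rational subspaces the choice of shifts is well understood. Druskin,
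Knizhnerman and Zaslavsky \cite{DKZ} reduced it to a Zolotarev problem for $E$ and the
imaginary axis, and showed that real shifts spread over $[-b,-a]$ are asymptotically
optimal. With such shifts, Massei and Robol \cite{MR} bound the error for all $t$ by
$\exp(-\pi^2m/(2\log4\kappa))$ times a logarithmic factor. An adaptive real choice is
given in \cite{DLZ}. Referring to the purely rational case, the authors of \cite{BEJ} also
look for their shifts on the real axis.

We ask whether this restriction is harmless. Once half of the poles are fixed at infinity,
where should the other half be placed, and how much do the polynomial steps contribute? For
$k\approx\theta m$ with $\theta>0$ fixed, and for the worst-case error over all $t\ge0$
and all matrices as above, the answers are as follows.
\begin{enumerate}
\item The best error is $e^{-\gamma m}$ up to powers of $m$, with $\gamma$ given by
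\eqref{W} and \eqref{gamma}. Shifts that attain this rate must have the limiting density
\eqref{density} on an imaginary segment (Theorem~\ref{thm:complex}).
\item The best exponent $\gR$ for real shifts is strictly smaller than $\gamma$, also when
the shifts are chosen adaptively. Optimal real shifts do not fill an interval: they
concentrate on a finite set (Theorem~\ref{thm:real}).
\item For complex Hermitian matrices of large order, no deterministic algorithm with the
same numbers of products and of solves with shifts outside $E$ has an exponent larger than
$\gamma$ (Theorem~\ref{thm:all}).
\end{enumerate}
For $\theta=1$ we solve the real problem in closed form when $\kappa\le10$. We also show
that, for large $\kappa$, the $m$ products improve the exponent only as much as dividing
$\kappa$ by a factor of order $\log^2\kappa$.

The closest earlier work, besides \cite{DKZ}, concerns Zolotarev problems with unequal
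numerator and denominator degrees. Their potential theory for two disjoint compact sets is
due to Levin and Saff \cite{LS}; see also \cite{LR,LT}. The extremal problem of
Section~\ref{sec:complex} is of this kind. To our knowledge, its explicit solution for an
interval and the imaginary axis has not been given, and the effect of restricting its poles
to the real axis has not been studied. Imaginary shifts are used in \cite{KDZ} for
resolvents in a bounded frequency band. Beckermann and Reichel \cite{BR} bound the error
for Markov functions by Blaschke products with prescribed poles, and we follow this idea in
Section~\ref{sec:error}. For a single time and the spectrum $[0,\infty)$, the best real
poles coalesce \cite{Andersson,Borwein}. Recent work on real poles for that spectrum
\cite{GS1,GS2,XZ} treats a single time or a bounded time interval, without polynomial
steps.

Section~\ref{sec:method} expresses the error through a Green potential of the shifts.
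Section~\ref{sec:shifts} optimizes this potential over complex and over real shifts, and
extends the lower bounds to other algorithms. Small and large condition numbers are worked
out in Section~\ref{sec:examples}.

\section{The global extended-rational Arnoldi approximation}\label{sec:method}
\subsection{Preliminaries and notations}
We fix $\theta>0$. For $m\ge1$, let $k=k(m)$ be an integer with
$\theta m\le k\le\theta m+2$, and let $N=k+m$. The letters $c$ and $C$ denote positive
constants that depend only on $a$, $b$ and $\theta$, and may change from line to line. A
pair $(A,V)$ of any size is \emph{admissible} if $A$ is Hermitian with spectrum in $E$ and
$\|V\|_F=1$.

Let $S=(s_1,\ldots,s_m)$ be a list of complex shifts, none of which is an eigenvalue of
$A$. Repetitions are allowed, and a conjugate pair counts as two shifts. Let
$q(x)=\prod_j(x-s_j)$, and let $\Pi_j$ be the polynomials of degree at most $j$. Then
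\[
\RK_{k,m}(A,V)=\{r(A)V:\ r\in\Pi_{N-1}/q\}.
\]
Let $\mathcal T$ be the compression of the map $X\mapsto AX$ to this subspace for the
Frobenius inner product. It is Hermitian with spectrum in $E$. The approximation of
\cite{BEJ}, written without a basis, is $U_N(t)=e^{-t\mathcal T}V$. Its worst-case error
is
\[
\Err(S)=\sup_{(A,V)}\ \sup_{t\ge0}\|U(t)-U_N(t)\|_F ,
\]
where $(A,V)$ runs over the admissible pairs for which no shift is an eigenvalue.

Put $x_0=(a+b)/2$ and $d=(b-a)/4$. For $z\in\Cb=\C\cup\{\infty\}$, define
$\zeta=\zeta(z)$ by
\[
z=x_0-d(\zeta+1/\zeta),\qquad|\zeta|\le1,
\]
with either root when $z\in E$. The Green function of $\Cb\setminus E$ is
\[
G(z,s)=\log\left|\frac{1-\overline{\zeta(s)}\zeta(z)}{\zeta(z)-\zeta(s)}\right|,
\qquad z\notin E .
\]
It vanishes for $s\in E$, and $G(z,\infty)=-\log|\zeta(z)|$. The function
$w(z)=\sqrt{(b-z)/(a-z)}$ maps $\Cb\setminus E$ conformally onto the right half-plane,
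with $w(\infty)=1$ and $w(0)=\sqrt\kappa$. For $s\in\Rb\setminus E$, where
$\Rb=\R\cup\{\infty\}$, we have $G(z,s)=\log|(w+\xi)/(w-\xi)|$, that is,
\begin{equation}\label{tanh}
\tanh G(z,s)=\frac{2\xi\re w}{|w|^2+\xi^2},\qquad w=w(z),\quad\xi=w(s)>0 .
\end{equation}
On the imaginary axis,
\begin{equation}\label{axis}
|w(i\omega)|^4=\frac{b^2+\omega^2}{a^2+\omega^2},\qquad
\re\big(w(i\omega)^2\big)=\frac{ab+\omega^2}{a^2+\omega^2}.
\end{equation}

\begin{definition}
For a probability measure $\nu$ on $\Cb$, let
\[
G^\nu(z)=\int G(z,s)\,d\nu(s),\qquad F_\nu(z)=G^\nu(z)+\theta G(z,\infty),\qquad
\Gamma(\nu)=\inf_{\omega\in\R}F_\nu(i\omega).
\]
The counting measure of $S$ is $\nu_S=\frac1m\sum_j\delta_{s_j}$.
\end{definition}

\begin{lemma}\label{lem:usc}
The functional $\Gamma$ is bounded, and it is upper semicontinuous for weak convergence.
There is a constant $\omega_0$ such that, for every $\nu$, the infimum $\Gamma(\nu)$ is
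attained in $[-\omega_0,\omega_0]$ and
\begin{equation}\label{growth}
F_\nu(i\omega)\ge\Gamma(\nu)+\theta\log^+(|\omega|/\omega_0),\qquad\omega\in\R .
\end{equation}
\end{lemma}
\begin{proof}
Fix $\omega$. For $0<h\le1$, let $G_h(s)$ be the mean of $G(iy,s)$ over
$|y-\omega|\le h$. The only singularity of $G(iy,s)$ is the term $-\log|iy-s|$, so $G_h$
is continuous on $\Cb$. Moreover $G_h(s)-G(i\omega,s)$ is bounded above uniformly in $h$
and $s$, because $\int_{-1}^1\log|1-y/\eta|\,dy$ is bounded below for
$\eta\in\C\setminus\{0\}$. By dominated convergence, the mean of $F_\nu(iy)$ over
$|y-\omega|\le h$ tends to $F_\nu(i\omega)$ as $h\to0$ whenever this value is finite.
Hence $\Gamma(\nu)$ is the infimum of these means over $\omega$ and $h$. Each mean is a
bounded continuous function of $\nu$, which gives the first assertion.

Choose $\Gamma_0>\sup\Gamma$ and put $\omega_0=2d\,e^{\Gamma_0/\theta}$. Since
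$|\omega|\le2d/|\zeta(i\omega)|$, we have
$F_\nu(i\omega)\ge\Gamma_0+\theta\log(|\omega|/\omega_0)$. This gives \eqref{growth}. It
also confines the infimum to $[-\omega_0,\omega_0]$, where it is attained because $F_\nu$
is lower semicontinuous.\qed
\end{proof}

\subsection{Description of the error}\label{sec:error}
Let $q_0$ be the product of the factors $x-s_j$ with $s_j\notin E$, let $m_0$ be its
degree, and let $\mathcal R=\Pi_{m_0+k-1}/q_0$. The next lemma is standard
\cite{BR,Guettel,BEJ}. We recall its proof because shifts in $E$ are allowed here.

\begin{lemma}\label{lem:exact}
For every admissible pair and every $r\in\mathcal R$,
\[
\|U(t)-U_N(t)\|_F\le2\max_{x\in E}|e^{-tx}-r(x)| .
\]
\end{lemma}
\begin{proof}
Let $Y=q_0(A)^{-1}V$. The blocks $A^jY$ with $j\le m_0+k-1$ lie in the subspace
\eqref{space}, so $A^jY=\mathcal T^jY$ for these $j$. In particular $V=q_0(\mathcal T)Y$,
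and therefore $r(A)V=r(\mathcal T)V$. It remains to apply the spectral theorem to $A$ and
to $\mathcal T$.\qed
\end{proof}

For the lower bounds we use the pair
\begin{equation}\label{test}
A_m=\operatorname{diag}\Big(x_0-2d\cos\frac{(2l-1)\pi}{2n_0}\Big)_{l=1}^{n_0},\qquad
v_m=\frac{(1,\ldots,1)^T}{\sqrt{n_0}},\qquad n_0=13N^2 .
\end{equation}
It does not depend on the shifts, so a lower bound for it applies to adaptive choices as
well. We also need the Bernstein inequality for rational functions \cite{BE}. If
$f(\eta)=P(\eta)/\prod_{j=1}^\ell(\eta-\eta_j)$ with $P\in\Pi_\ell$ and all
$|\eta_j|>1$, then
\begin{equation}\label{bern}
|f'(\eta)|\le\|f\|\sum_{j=1}^\ell\frac{|\eta_j|^2-1}{|\eta_j-\eta|^2},\qquad|\eta|=1,
\end{equation}
where $\|f\|$ is the maximum of $|f|$ on the unit circle. By passing to a limit, poles at
infinity are allowed, and each contributes $1$ to the sum.

\begin{theorem}\label{thm:error}
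For every $m\ge1$ and every list $S\in\C^m$,
\begin{equation}\label{twosided}
c\,m^{-2}e^{-m\Gamma(\nu_S)}\le\Err(S)\le Ce^{-m\Gamma(\nu_S)} .
\end{equation}
If no shift is an eigenvalue of $A_m$, then
\begin{equation}\label{lower}
\sup_{t\ge0}\dist\big(e^{-tA_m}v_m,\ \RK_{k,m}(A_m,v_m)\big)
\ge c\,m^{-2}e^{-m\Gamma(\nu_S)} .
\end{equation}
\end{theorem}
\begin{proof}
Write $\Gamma=\Gamma(\nu_S)$ and $\zeta_j=\zeta(s_j)$, and put
\[
B(\zeta)=\zeta^k\prod_{s_j\notin E}\frac{\zeta-\zeta_j}{1-\overline{\zeta_j}\zeta}.
\]
For $z\in\C\setminus E$ we have
\begin{equation}\label{BF}
|B(\zeta(z))|=|\zeta(z)|^{k-\theta m}e^{-mF_{\nu_S}(z)} .
\end{equation}

\emph{Upper bound.} Since $\Err(S)\le2$, we may assume that $m\Gamma\ge\log2$. The
expression
\begin{equation}\label{g}
g(z)=\frac12\left(\frac1{B(\zeta)}+\frac1{B(1/\zeta)}\right)
\end{equation}
is invariant under $\zeta\mapsto1/\zeta$, so it is a rational function of $z$. We have
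$|1/B(1/\zeta)|\le1$ for $|\zeta|\le1$. Hence $g\in\Pi_{m_0+k}/q_0$ and $|g|\le1$ on $E$.
On the imaginary axis $|B|\le1/2$, so $|g|\ge1/(4|B|)$ there. With \eqref{BF} and
\eqref{growth} this gives
\begin{equation}\label{gbound}
\frac1{|g(i\omega)|}\le4e^{-m\Gamma}\min\{1,(\omega_0/|\omega|)^\theta\}.
\end{equation}
For $t>0$ and $x\in E$, define
\[
r_t(x)=\lim_{T\to\infty}\frac1{2\pi}\int_{-T}^Te^{-i\omega t}\,
\frac{1-g(x)/g(i\omega)}{x-i\omega}\,d\omega .
\]
The part containing $g$ converges absolutely by \eqref{gbound}. The other part tends to
$e^{-tx}$ by Fourier inversion. As a function of $x$, the integrand lies in the
finite-dimensional space $\mathcal R$, so $r_t\in\mathcal R$. Finally,
\[
|e^{-tx}-r_t(x)|\le\frac1{2\pi}\int_\R\frac{d\omega}{|g(i\omega)|\sqrt{a^2+\omega^2}}
\le Ce^{-m\Gamma},
\]
and Lemma~\ref{lem:exact} applies. The error at $t=0$ is zero.

\emph{Lower bound.} By Lemma~\ref{lem:usc} there is a point $z=i\omega$ with
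$|\omega|\le\omega_0$ and $F_{\nu_S}(z)=\Gamma$. This point is not a shift, and
$\zeta=\zeta(z)$ satisfies $c\le|\zeta|\le1-c$. Take any $r\in\Pi_{N-1}/q$ and write
\[
1-(x-z)r(x)=P(x)/q(x),\qquad P\in\Pi_N,\quad P(z)=q(z).
\]
Let $\delta$ be the maximum of $|P/q|$ on the spectrum of $A_m$. With
$x=x_0-d(\eta+1/\eta)$ we have
\begin{equation}\label{factor}
x-s_j=\frac d{\zeta_j}(1-\zeta_j\eta)(1-\zeta_j/\eta).
\end{equation}
Put $\varrho=1-1/N$ and
\[
f(\eta)=\eta^NP(x)\prod_{j=1}^m
\frac{\zeta_j/d}{(1-\varrho\zeta_j\eta)(1-\varrho\overline{\zeta_j}\eta)} .
\]
The eigenvalues of $A_m$ correspond to $2n_0$ equally spaced points of the unit circle.
For $|y|\le1$,
\[
|1-\varrho y|^2-\varrho|1-y|^2=(1-\varrho)(1-\varrho|y|^2)\ge0 .
\]
Together with \eqref{factor}, this shows that $|f|\le\varrho^{-m}\delta\le e\delta$ at
these $2n_0$ points. The numerator of $f$ has degree at most $2N$, and its poles have
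modulus at least $1/\varrho$. Thus \eqref{bern} gives
\[
\|f'\|\le2N\frac{1+\varrho}{1-\varrho}\|f\|\le4N^2\|f\| .
\]
Every point of the circle is at arc distance at most $\pi/(2n_0)<1/(8N^2)$ from one of the
$2n_0$ points. Therefore $\|f\|\le e\delta+\|f\|/2$, and the maximum principle gives
$|f(\zeta)|\le2e\delta$.

On the other hand, $P(z)=q(z)$ and \eqref{factor} yield
\[
|f(\zeta)|=|B(\zeta)|\prod_{j=1}^m
\frac{|1-\zeta_j\zeta|\,|1-\overline{\zeta_j}\zeta|}
{|1-\varrho\zeta_j\zeta|\,|1-\varrho\overline{\zeta_j}\zeta|}
\ge|B(\zeta)|\Big(1+\frac1{N(1-|\zeta|)}\Big)^{-2m}\ge ce^{-m\Gamma}.
\]
So $\delta\ge ce^{-m\Gamma}$, and
\begin{equation}\label{resolvent}
\|(A_m-zI)^{-1}v_m-r(A_m)v_m\|\ge\frac{\delta}{\sqrt{n_0}\,|b-z|}
\ge c\,m^{-1}e^{-m\Gamma}.
\end{equation}
Let $\varepsilon$ be the left side of \eqref{lower}. Since
$(A_m-zI)^{-1}v_m=\int_0^\infty e^{zt}e^{-tA_m}v_m\,dt$, the distance of this vector from
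the subspace is at most $T\varepsilon+e^{-aT}/a$ for every $T>0$. As $\Gamma$ is bounded,
we can take $T=Cm$ so that the second term is at most half of the right side of
\eqref{resolvent}. This proves \eqref{lower}.

If a shift is an eigenvalue of $A_m$, we move that eigenvalue slightly. The arc distances
remain below $1/(8N^2)$, so the lower bound in \eqref{twosided} holds for every $S$.\qed
\end{proof}

\begin{remark}
The shift selection of \cite{BEJ} is motivated by a quotient of Zolotarev type, whose
worst-case form is
\[
Z(S)=\inf_{0\ne g\in\Pi_N/q}\ \frac{\sup_E|g|}{\inf_{i\R}|g|}.
\]
The function \eqref{g}, or a constant if $m\Gamma(\nu_S)<\log2$, gives
$Z(S)\le4e^{-m\Gamma(\nu_S)}$. The maximum principle for $g(z)B(\zeta(z))$ gives
$Z(S)\ge ce^{-m\Gamma(\nu_S)}$. The statements about $\Err(S)$ in the next section
therefore hold for $Z(S)$ too.
\end{remark}

\section{Application to the selection of the shifts}\label{sec:shifts}
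By Theorem~\ref{thm:error}, we have to maximize $\Gamma$.

\subsection{Complex shifts}\label{sec:complex}
For $W\ge0$ and $x\ge0$, let $u(x)=\sqrt{x^2+W^2}$, $\alpha=u(a)$, $\beta=u(b)$, and
\[
M(W)=\frac1\pi\int_a^b\frac{dx}{\sqrt{(u(x)-\alpha)(\beta-u(x))}}
=\frac1\pi\int_a^b\sqrt{\frac{(u(x)+\alpha)(u(x)+\beta)}{(x^2-a^2)(b^2-x^2)}}\,dx .
\]
The first form gives $M(0)=1$. The second shows that $M$ is continuous, strictly
increasing and unbounded. Hence there is a unique $W>0$ with
\begin{equation}\label{W}
M(W)=1+1/\theta .
\end{equation}
With this $W$ we define
\begin{equation}\label{gamma}
\gamma=\theta\int_0^a\frac{dx}{\sqrt{(\alpha-u(x))(\beta-u(x))}}
\end{equation}
and, for $|y|\le W$ and $\tau=\sqrt{W^2-y^2}$,
\begin{equation}\label{density}
\varphi(y)=\frac\theta{2\pi}\left(\frac1{\sqrt{(\alpha-\tau)(\beta-\tau)}}
-\frac1{\sqrt{(\alpha+\tau)(\beta+\tau)}}\right).
\end{equation}
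This function is continuous and even, and it is positive for $|y|<W$. Let $\nu^*$ be the
measure $\varphi(y)\,dy$ on the segment $J=\{iy:|y|\le W\}$.

\begin{proposition}\label{prop:explicit}
The measure $\nu^*$ is a probability measure. We have $F_{\nu^*}=\gamma$ on $J$ and
$F_{\nu^*}>\gamma$ on $i\R\setminus J$. In particular, $\Gamma(\nu^*)=\gamma$.
\end{proposition}
\begin{proof}
Extend $u$ to $\C\setminus J$ by $u(z)=z\sqrt{1+W^2/z^2}$. Its boundary values at
$iy\in J$ are $\tau$ from the right and $-\tau$ from the left, and $u(z)\in[\alpha,\beta]$
only for $z\in E$. Consider
\begin{equation}\label{psi}
\psi(z)=\frac\theta{\sqrt{(u(z)-\alpha)(u(z)-\beta)}}
=\frac\theta\pi\int_\alpha^\beta\frac{dx}{(u(z)-x)\sqrt{(x-\alpha)(\beta-x)}},
\end{equation}
where the integral fixes the branch. This function is analytic off $E\cup J$ and bounded
near $J$. It has inverse square root singularities at $a$ and $b$, and
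$\psi(z)=\theta/z+O(z^{-2})$ at infinity. Its boundary values on $E$ and on $J$ are
\begin{equation}\label{bv}
\psi(x\pm i0)=\frac{\mp i\theta}{\sqrt{(u(x)-\alpha)(\beta-u(x))}},\qquad
\psi(iy\pm0)=\frac{-\theta}{\sqrt{(\alpha\mp\tau)(\beta\mp\tau)}} .
\end{equation}
Let $\mu$ be the measure on $E$ with density $|\psi(x+i0)|/\pi$. Its mass is
$\theta M(W)$. Cauchy's formula and \eqref{bv} give
\[
\psi(z)=\int\frac{d\mu(x)}{z-x}-\int\frac{d\nu^*(s)}{z-s}.
\]
Comparing the coefficients of $1/z$ we obtain the identity
\begin{equation}\label{mass}
\int_{-W}^W\varphi(y)\,dy=\theta\,(M(W)-1),
\end{equation}
which holds for every $W>0$. By \eqref{W}, the mass of $\nu^*$ is one.

The function $H(z)=\int\log|z-x|\,d\mu(x)-\int\log|z-s|\,d\nu^*(s)$ is continuous in $\C$,
and $H_x-iH_y=\psi$ off $E\cup J$. The boundary values \eqref{bv} are imaginary on $E$ and
real on $J$. Hence $H$ is constant on $E$ and constant on $J$. The function
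$H-H(a)-F_{\nu^*}$ is harmonic in $\Cb\setminus E$ and tends to zero on $E$, so
$F_{\nu^*}=H-H(a)$. Its value on $J$ is
\[
H(0)-H(a)=-\int_0^a\psi(x)\,dx=\gamma .
\]
For $y>W$ the point $u(iy)$ lies in the upper half-plane, and \eqref{psi} gives
$H_y(iy)=-\im\psi(iy)>0$. The case $y<-W$ follows by symmetry.\qed
\end{proof}

\begin{proposition}\label{prop:unique}
Every probability measure $\nu\ne\nu^*$ on $\Cb$ satisfies $\Gamma(\nu)<\gamma$.
\end{proposition}
\begin{proof}
Suppose that $\Gamma(\nu)\ge\gamma$, and let $D=G^\nu-G^{\nu^*}$. This function is
superharmonic in the connected open set $\Omega=\Cb\setminus(E\cup J)$. It is lower
semicontinuous near $J$, and $D\ge0$ on $J$ by Proposition~\ref{prop:explicit}. Its lower
limits on $E$ are nonnegative, because $G^\nu\ge0$ and $G^{\nu^*}$ tends to zero there. By
the minimum principle, $D\ge0$ in $\Omega$.

Choose $r$ with $\max_J|\zeta|<r<1$. The mean of $G(\cdot,s)$ over the curve $|\zeta|=r$,
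with respect to $\arg\zeta$, is $-\log\max\{r,|\zeta(s)|\}$. This is at most $-\log r$,
with equality for $s\in J$. So the mean of $D$ over the curve is at most zero, and $D$
vanishes at some point of $\Omega$. It follows that $D=0$ in $\Omega$, and hence almost
everywhere in the plane. Taking Laplacians shows that $\nu=\nu^*$ on $\C\setminus E$. Both
measures have mass one, so $\nu=\nu^*$.\qed
\end{proof}

Algorithm~\ref{alg} turns $\nu^*$ into a list of shifts that is closed under conjugation.

\begin{algorithm}
\caption{Asymptotically optimal shifts for $e^{-tA}V$}\label{alg}
Inputs: the interval $[a,b]$, the ratio $\theta$, and the number $m$ of shifts.
\begin{enumerate}
\item Solve the monotone equation \eqref{W} for $W$.
\item For $j=1,\ldots,m$, find $y_j$ with $\int_{-W}^{y_j}\varphi(y)\,dy=(j-1/2)/m$.
\end{enumerate}
Output: $S_m^*=(iy_1,\ldots,iy_m)$.
\end{algorithm}

\begin{theorem}\label{thm:complex}
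Let $\gamma$ be given by \eqref{W} and \eqref{gamma}.
\begin{enumerate}
\item The shifts of Algorithm~\ref{alg} satisfy $\Err(S_m^*)\le C\,m\,e^{-\gamma m}$.
\item Every list $S\in\C^m$ satisfies $\Err(S)\ge c\,m^{-2}e^{-\gamma m}$.
\item If $S_m\in\C^m$ and $\Err(S_m)^{1/m}\to e^{-\gamma}$, then $\nu_{S_m}\to\nu^*$
weakly.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\nu_m$ be the counting measure of $S_m^*$. The distribution functions of $\nu_m$ and
$\nu^*$ differ by at most $1/(2m)$. Hence the integrals of a continuous function against
these measures differ by at most its total variation divided by $2m$. For $\omega\in\R$
and $|y|\le W$, write
\[
G(i\omega,iy)=\log^+\frac1{|\omega-y|}+h_\omega(y).
\]
The functions $h_\omega$ are Lipschitz, uniformly in $\omega$. Let $G_\omega(y)$ be
obtained by cutting off the first term at the height $\log m$. Then $G_\omega$ has
variation at most $2\log m+C$, and the cut lowers the integral against $\nu^*$ by at most
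$2\max\varphi/m$. Therefore
\[
G^{\nu_m}(i\omega)\ge\frac1m\sum_{j=1}^mG_\omega(y_j)
\ge G^{\nu^*}(i\omega)-\frac{\log m+C}m .
\]
So $m\Gamma(\nu_m)\ge m\gamma-\log m-C$, and the first assertion follows from
Theorem~\ref{thm:error}.

The second assertion follows from that theorem and $\Gamma\le\gamma$. In the third,
Theorem~\ref{thm:error} gives $\Gamma(\nu_{S_m})\to\gamma$. By Lemma~\ref{lem:usc} and
Proposition~\ref{prop:unique}, the only weak limit point on the compact space $\Cb$ is
$\nu^*$.\qed
\end{proof}

\subsection{Real shifts}
Let $\gR$ be the maximum of $\Gamma$ over the probability measures on $\Rb$. It is
attained by Lemma~\ref{lem:usc}, and we call a measure that attains it a \emph{real
maximizer}. The next proof combines duality with analyticity, as in Smith's proof that an
amplitude-constrained Gaussian channel has a discrete optimal input \cite{Smith}. Here the
kernel is singular where the two axes meet, and this point needs a separate argument.

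\begin{proposition}\label{prop:finite}
There is a finite set $\Sigma\subset(-\infty,0)$ that carries every real maximizer.
\end{proposition}
\begin{proof}
\emph{Step 1.} Let $\nu$ be a probability measure on $\Rb$. We claim that
$F_\nu(i\omega)$ takes each value only finitely often for $\omega>0$, and that
$\Gamma(\nu)=\inf_{\omega>0}F_\nu(i\omega)$.

The function $F_\nu(i\omega)$ is even in $\omega$. It is real analytic for $\omega>0$ and
tends to infinity with $\omega$. Thus a level set can accumulate only at $0$. In the disc
$|z|<a$, the function $F_\nu(z)+\int_{|s|<a}\log|z-s|\,d\nu(s)$ is harmonic and symmetric
about the real axis. Hence
\[
\phi(y):=F_\nu(i\sqrt y)=-\frac12\int_{|s|<a}\log(y+s^2)\,d\nu(s)+h(y),
\qquad0\le y<a^2,
\]
where $h$ is analytic for $|y|<a^2$. Monotone convergence gives $\phi(y)\to\phi(0)$ as
$y\downarrow0$, which proves the formula for $\Gamma(\nu)$.

Let $\epsilon=\nu(\{s:s^2\le a^2/8\})$. If $\epsilon=0$, then $\phi$ is analytic at $0$
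and not constant, so its level sets do not accumulate there. If $\epsilon>0$, we apply
Cauchy's estimate to $h$ on circles of radius $a^2/2$. For $0<y\le a^2/8$ and $j\ge1$ we
get
\[
(-1)^j\phi^{(j)}(y)\ge\frac\epsilon2\,(j-1)!\Big(\frac4{a^2}\Big)^j
-j!\Big(\frac2{a^2}\Big)^j\max_{|\eta|\le5a^2/8}|h(\eta)| .
\]
The right side is positive for some $j$. By Rolle's theorem, $\phi$ takes each value at
most $j$ times on $(0,a^2/8]$. This proves the claim.

\emph{Step 2.} Let $K(\omega,s)=G(i\omega,s)+\theta G(i\omega,\infty)$. This kernel is
continuous on $[1/j,j]\times\Rb$. By the minimax theorem for a continuous kernel on a
product of compact spaces \cite{Sion},
\[
\gamma_j:=\max_\nu\min_{1/j\le\omega\le j}F_\nu(i\omega)
=\min_\sigma\max_{s\in\Rb}\int K(\omega,s)\,d\sigma(\omega),
\]
where $\nu$ and $\sigma$ are probability measures on $\Rb$ and on $[1/j,j]$. The numbers
$\gamma_j$ are nonincreasing and at least $\gR$. A weak limit point $\nu$ of the
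maximizing measures satisfies $F_\nu(i\omega)\ge\lim\gamma_j$ for all $\omega>0$. By
Step~1, $\gamma_j\to\gR$.

Let $\sigma$ be a weak limit point, on $[0,\infty]$, of the minimizing measures. With
$K(\infty,s)=\infty$, the kernel is nonnegative and lower semicontinuous in $\omega$.
Therefore
\[
\Psi(s):=\int K(\omega,s)\,d\sigma(\omega)\le\gR,\qquad s\in\Rb .
\]
Taking $s=0$ shows that $\sigma$ has no mass at $0$ or at $\infty$. For any real maximizer
$\nu$,
\[
\gR\le\int F_\nu(i\omega)\,d\sigma(\omega)=\int\Psi\,d\nu\le\gR .
\]
Thus $\nu$ is carried by $\Sigma=\{s\in\Rb:\Psi(s)=\gR\}$, which is the set of maximum
points of $\Psi$. Also, $\sigma$ is carried by $\{\omega>0:F_\nu(i\omega)=\gR\}$. By
Step~1, $\sigma$ consists of finitely many atoms $\omega_1,\ldots,\omega_\ell$ in
$(0,\infty)$.

\emph{Step 3.} Up to a constant, $\Psi$ is a positive combination of the functions
$G(i\omega_j,\cdot)$. So $\Sigma$ does not meet $E$. Use $\xi=w(s)\in(0,\infty)$ as the
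coordinate on $\Rb\setminus E$, and put $w_j=w(i\omega_j)$. The $w_j$ are not real, so
$\Psi$ is real analytic in $\xi$. By \eqref{tanh}, it is strictly increasing for
$\xi<\min|w_j|$ and strictly decreasing for $\xi>\max|w_j|$. Its maximum points are
therefore finite in number and lie between these two values. By \eqref{axis} they lie in
$(1,\sqrt\kappa)$, which corresponds to $s\in(-\infty,0)$.\qed
\end{proof}

\begin{theorem}\label{thm:real}
For all $0<a<b$ and $\theta>0$ we have $\gR<\gamma$. Moreover, the finite set $\Sigma$ of
Proposition~\ref{prop:finite} has the following properties.
\begin{enumerate}
\item For every $m$ there is a list $S\in\Sigma^m$ with $\Err(S)\le Ce^{-\gR m}$.
\item Every list $S\in\R^m$ satisfies $\Err(S)\ge c\,m^{-2}e^{-\gR m}$.
\item If $S_m\in\R^m$ and $\Err(S_m)^{1/m}\to e^{-\gR}$, then every neighborhood of
$\Sigma$ contains all but $o(m)$ of the shifts in $S_m$.
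\end{enumerate}
\end{theorem}
\begin{proof}
A real maximizer $\nu$ differs from $\nu^*$, so $\gR<\gamma$ by
Proposition~\ref{prop:unique}. Choose $S\in\Sigma^m$ that contains each $s\in\Sigma$ at
least $\lfloor m\nu(\{s\})\rfloor$ times. For $s\in\Sigma$, the function $G(\cdot,s)$ is
bounded on the imaginary axis. On that axis we therefore have
\[
mF_{\nu_S}\ge mF_\nu-\sum_{s\in\Sigma}G(\cdot,s)\ge m\gR-C .
\]
The first two assertions now follow from Theorem~\ref{thm:error}. In the third, that
theorem and Lemma~\ref{lem:usc} show that every weak limit point of $\nu_{S_m}$ is a real
maximizer, and hence is carried by $\Sigma$.\qed
\end{proof}

So a number of Cholesky factorizations that does not depend on $m$ gives the best real
rate. By \eqref{lower}, no adaptive choice of real shifts has a better rate on the pairs
\eqref{test}. This includes the choice made in \cite{BEJ}.

\subsection{Other algorithms based on products and solves}
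Consider a deterministic algorithm that knows $E$ and a unit vector $v\in\C^n$. It may ask
for at most $k-1$ products $Ax$ and at most $m$ solutions $(A-sI)^{-1}x$ with
$s\in\C\setminus E$. The vectors, the shifts and the order of the requests may depend on
the earlier answers. It has no other access to $A$, and it returns a function
$t\mapsto\widetilde U(t)\in\C^n$.

One such algorithm returns $r_t(A)v$, with $r_t$ from the proof of
Theorem~\ref{thm:error}. With the shifts $S_m^*$ its error is at most $Cme^{-\gamma m}$.
The converse uses the resisting oracle technique of Nemirovsky \cite{Nem}; see \cite{DEM}
for recent lower bounds with products alone.

\begin{theorem}\label{thm:all}
Let $n\ge14N^2$. For every such algorithm there is a Hermitian matrix
$A\in\C^{n\times n}$ with spectrum in $E$ such that
\[
\sup_{t\ge0}\|e^{-tA}v-\widetilde U(t)\|\ge c\,m^{-2}e^{-\gamma m}.
\]
If the algorithm uses only real shifts, then $\gamma$ may be replaced by $\gR$.
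\end{theorem}
\begin{proof}
We may assume that all $N-1$ requests are made. The matrix will be
$A=QA_mQ^*+a(I-QQ^*)$, where the isometry $Q:\C^{n_0}\to\C^n$ is built during the run.
After $k'-1$ products and $m'$ solves, $Q$ is defined on
$\mathcal S=\RK_{k',m'}(A_m,v_m)$, formed with the shifts used so far. We also keep a
subspace $\mathcal Z$ orthogonal to $Q\mathcal S$, and all later extensions of $Q$ will
have range orthogonal to $\mathcal Z$. Initially $Qv_m=v$ and $\mathcal Z=\{0\}$.

Given a request with vector $x$, write $x=Qy+x'$ with $y\in\mathcal S$ and
$x'\perp Q\mathcal S$, and add $x'$ to $\mathcal Z$. For a product, increase $k'$ by one.
For a solve, append its shift $s$. The new space $\mathcal S$ contains $A_my$ or
$(A_m-sI)^{-1}y$, respectively. Extend $Q$ to it, and answer
\[
QA_my+ax'\qquad\text{or}\qquad Q(A_m-sI)^{-1}y+(a-s)^{-1}x' .
\]
These answers agree with the final matrix $A$, because $Q^*x'=0$.

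At the end, by \eqref{lower}, there is a time $t$ with
\[
\dist(e^{-tA_m}v_m,\mathcal S)\ge c\,m^{-2}e^{-m\Gamma(\nu_S)},
\]
where $S$ is the list of shifts used. Add to $\mathcal Z$ the component of
$\widetilde U(t)$ orthogonal to $Q\mathcal S$, and extend $Q$ to $\C^{n_0}$. All the
extensions are possible, since $\dim\mathcal Z\le N$ and $n\ge n_0+N$. Now
$Q^*\widetilde U(t)\in\mathcal S$, so
\[
\|e^{-tA}v-\widetilde U(t)\|\ge\|e^{-tA_m}v_m-Q^*\widetilde U(t)\|
\ge c\,m^{-2}e^{-m\Gamma(\nu_S)}.
\]
Finally $\Gamma(\nu_S)\le\gamma$, and $\Gamma(\nu_S)\le\gR$ for real shifts.\qed
\end{proof}

The matrix in this theorem may be complex. For real data, one complex solve provides a
conjugate pair of shifts, so the theorem does not bound the number of complex solves in
that case.

\section{Examples}\label{sec:examples}
We evaluate the two exponents for small and for large condition numbers. The results are
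analytic, and no floating point experiments are reported.

\subsection{Well conditioned matrices}
\begin{proposition}\label{prop:single}
Let $\theta=1$ and $1<\kappa\le10$, and put $\xi=\kappa^{1/3}$. The only real maximizer is
the point mass at
\[
s^*=-\frac{(ab)^{2/3}}{a^{1/3}+b^{1/3}},\qquad\text{and}\qquad
\tanh^2\gR=\frac{(1+\xi)^3(1+\xi^3)}{2(1+\xi^2)^3}.
\]
\end{proposition}
\begin{proof}
We have $w(s^*)=\xi$. Let $F=G(\cdot,s^*)+G(\cdot,\infty)$, and use
$y=|w(i\omega)|^2\in(1,\kappa]$ as the coordinate for $\omega\ge0$. From \eqref{axis},
\[
2(\re w)^2=|w|^2+\re(w^2)=\frac{(y+1)(y+\kappa)}{1+\kappa}.
\]
Formula \eqref{tanh} and the addition formula for $\tanh$ then give
\[
\tanh^2F=\Lambda(y):=\frac{2(1+\xi)^2(1+\kappa)(y+\kappa)(y+\xi)^2}
{(y+1)\big[(1+\kappa)(y+\xi^2)+2\xi(y+\kappa)\big]^2}.
\]
With $\kappa=\xi^3$, the logarithmic derivative of $\Lambda$ at $y=\xi^2$ is
\[
\frac{1+2\xi}{\xi^2(1+\xi)}-\frac1{1+\xi^2}
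-\frac{1+2\xi+\xi^3}{\xi^2(1+\xi)(1+\xi^2)}=0 .
\]
Put $\chi=\xi+1/\xi$. Substitution gives $\Lambda(1)=1$ and
\[
\Lambda(\xi^2)=\frac{(1+\xi)^3(1+\xi^3)}{2(1+\xi^2)^3}
=\frac{(\chi+2)^2(\chi-1)}{2\chi^3},\qquad
\Lambda(\kappa)=\frac{4\chi^2(\chi+2)}{(\chi^2+\chi+2)^2}.
\]
The inequality $\Lambda(\kappa)\ge\Lambda(\xi^2)$ is equivalent to
\[
(\chi-2)^2(\chi^4-\chi^3-3\chi^2-3\chi-2)\le0 .
\]
The quartic factor has exactly one positive root and is negative at $2.62$. Since
$\kappa\le10$ implies $\chi<2.62$, the inequality holds.

Over the positive denominator of $\Lambda$, the numerator of $\Lambda(y)-\Lambda(\xi^2)$
is $(y-\xi^2)^2$ times a polynomial of degree at most one. That polynomial is nonnegative
at $1$ and at $\kappa$, and hence between them. So $F$ attains its minimum over the
imaginary axis at a point $z_0$ with $|w(z_0)|=\xi$.

By \eqref{tanh}, $s^*$ is the only maximum point of $G(z_0,\cdot)$ on $\Rb$. Every other
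probability measure $\nu$ on $\Rb$ therefore satisfies
$\Gamma(\nu)\le F_\nu(z_0)<F(z_0)=\Gamma(\delta_{s^*})$.\qed
\end{proof}

For $\kappa<2+\sqrt5$ we have $\xi^2<1+\xi$, and so $-a<s^*<0$. The best real shift then
lies outside the interval $[-b,-a]$ used in the purely rational case.

\medskip\noindent{\bf Example 1.} Let $E=[1,8]$ and $\theta=1$. The best real choice
repeats $s^*=-4/3$. Each pair of steps then divides the worst-case error, asymptotically,
by $e^{\gR}=(\sqrt{250}+\sqrt{243})/\sqrt7\approx11.9$. Quadrature in \eqref{W} and
\eqref{gamma} gives $W\approx5.56$ and the factor $e^\gamma\approx13.3$ for the imaginary
shifts.

\subsection{Ill conditioned matrices}
\begin{proposition}\label{prop:large}
Let $\theta\ge1$ and $L=\log(\kappa/\theta^2)$. As $L\to\infty$, uniformly in $\theta$,
\[
\frac{\pi^2}{2\gamma}=L-2\log L+O(1),\qquad\frac{\pi^2}{2\gR}=L-2\log L+O(1).
\]
\end{proposition}
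\begin{proof}
All implied constants in this proof are absolute. Let $a\le W\le b/4$. In
\eqref{density} we have
\[
\alpha-\tau=\frac{a^2+y^2}{\alpha+\tau},\qquad W\le\alpha+\tau=2W+O(a+|y|),\qquad
\beta\pm\tau=b\,(1+O(W/b)).
\]
Integrating and using \eqref{mass}, we obtain
\begin{equation}\label{Masym}
\theta(M(W)-1)=\frac\theta\pi\sqrt{\frac{2W}b}
\Big[\big(1+O(W/b)\big)\log\frac Wa+O(1)\Big].
\end{equation}
Put $W=\lambda b/(\theta L)^2$ with $1\le\lambda\le10$. Then $W/a=\lambda e^L/L^2$ and
$W/b=O(L^{-2})$, so the right side of \eqref{Masym} is
\[
\frac{\sqrt{2\lambda}}{\pi L}\,\big(L-2\log L+O(1)\big).
\]
For large $L$ this is smaller than one at $\lambda=1$ and larger than one at $\lambda=10$.
The solution of \eqref{W} thus lies in this range, and it satisfies
$\pi L/\sqrt{2\lambda}=L-2\log L+O(1)$. In \eqref{gamma} we write
$\alpha-u(x)=(a^2-x^2)/(\alpha+u(x))$ and find
\[
\gamma=\frac{\pi\theta}2\sqrt{\frac{2W}b}\,\Big(1+O\Big(\frac aW+\frac Wb\Big)\Big)
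=\frac{\pi\sqrt{2\lambda}}{2L}\big(1+O(L^{-2})\big).
\]
This proves the first formula.

Since $\gR<\gamma$, it remains to find a good real measure. Let $b'=64b/(\theta L)^2$, so
that $a<b'<b$ for large $L$. Let $\nu$ be the probability measure on $[-b',-a]$ with
density proportional to $((s^2-a^2)(b'^2-s^2))^{-1/2}$. It is the classical equilibrium
measure of the condenser formed by $[a,b']$ and $[-b',-a]$. Its Green potential $P$
relative to $\Cb\setminus[a,b']$ equals $2\gamma'$ on $[-b',-a]$, where
$\gamma'=\pi\mathsf K/\mathsf K'$ and $\mathsf K$, $\mathsf K'$ are the complete elliptic
integrals for the modulus $a/b'$. Thus
\[
\frac{\pi^2}{2\gamma'}=\log\frac{4b'}a+o(1)=L-2\log L+O(1).
\]
By symmetry and the maximum principle, $P=\gamma'$ on the imaginary axis and $P\le\gamma'$
in the right half-plane. The function $P-G^\nu$ is harmonic in $\Cb\setminus E$. Its
boundary values are zero on $[a,b']$ and at most $\gamma'$ on $[b',b]$. Hence
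$P-G^\nu\le\gamma'h$, where $h$ is the harmonic measure of $[b',b]$ in $\Cb\setminus E$.

In the half-plane of the variable $\eta=1/w(z)$, the interval $[b',b]$ becomes
$\{iy:|y|\ge y_0\}$, where $y_0=\sqrt{(b'-a)/(b-b')}$. For $z\in i\R$, formula
\eqref{axis} gives $|\eta|\le1$ and $|\arg\eta|\le\pi/4$, so that $|\eta-iy|^2\ge y^2/2$.
With \eqref{tanh} we get
\[
h(z)=\frac1\pi\int_{|y|\ge y_0}\frac{\re\eta}{|\eta-iy|^2}\,dy\le\frac{4\re\eta}{\pi y_0},
\qquad G(z,\infty)\ge\frac{2\re\eta}{1+|\eta|^2}\ge\re\eta .
\]
Now $\theta y_0\sim8/L$, while $4\gamma'/\pi\sim2\pi/L$. For large $L$ it follows that
$\gamma'h\le\theta G(\cdot,\infty)$ on the imaginary axis. Hence
$\gR\ge\Gamma(\nu)\ge\gamma'$, which proves the second formula.\qed
\end{proof}

\noindent{\bf Example 2.} Let $\theta=1$ and let $\kappa$ be large. As $\varepsilon\to0$,
the number of optimally chosen shifts needed for a worst-case error $\varepsilon$ is
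asymptotic to
\[
\frac2{\pi^2}\big(\log\kappa-2\log\log\kappa+O(1)\big)\log\frac1\varepsilon ,
\]
for real as well as for complex shifts. By \cite{DKZ,MR}, the purely rational method
reaches this error with the bracket replaced by $\log4\kappa$. The products thus save a
fraction of the solves that tends to zero as $\kappa\to\infty$, while they double the
dimension of the subspace.

The size $\ell$ of the set $\Sigma$ grows in this limit. Indeed, the points $\log w(s)$,
$s\in\Sigma$, cut $[0,\frac12\log\kappa]$ into $\ell+1$ intervals. Choose $z\in i\R$ such
that $\log|w(z)|$ is the midpoint of the longest one. By \eqref{tanh},
\[
\tanh G(z,s)\le1\Big/\cosh\frac{\log\kappa}{4\ell+4},\qquad s\in\Sigma\cup\{\infty\}.
\]
For a real maximizer $\nu$ we have $F_\nu(z)\ge\gR\sim\pi^2/(2\log\kappa)$. It follows
that $\ell\ge(1/4-o(1))\log\kappa/\log\log\kappa$.

\section{Conclusion}
For Hermitian matrices with spectrum in a given positive interval, we determined the best
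worst-case rate of the global extended-rational Arnoldi approximation of $e^{-tA}V$,
uniformly in time, for every fixed positive ratio of products to solves. The optimal
limiting distribution of the shifts is unique and lies on an imaginary segment. Real shifts
give a strictly smaller exponent, although the relative loss tends to zero for large
condition numbers when $\theta\ge1$ is fixed. Their best rate needs only finitely many
factorizations. We have not determined the exact power of $m$ in the error, nor the set
$\Sigma$ beyond the range of Proposition~\ref{prop:single}, and non-Hermitian matrices are
not covered.

\begin{thebibliography}{99}
\bibitem{Andersson} J.-E. Andersson, Approximation of $e^{-x}$ by rational functions with
concentrated negative poles, J. Approx. Theory 32 (1981), 85--95.
\bibitem{BR} B. Beckermann, L. Reichel, Error estimates and evaluation of matrix functions
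via the Faber transform, SIAM J. Numer. Anal. 47 (2009), 3849--3883.
\bibitem{BEJ} A. H. Bentbib, M. El Ghomari, K. Jbilou, The global extended-rational Arnoldi
method for matrix function approximation, arXiv:2004.00059 (2020).
\bibitem{Survey} K. Bergermann, M. Fasi, S. Gaudreault, X. Liu, K. Lund, S. Pozza,
M. Schweitzer, Computing the action of matrix functions, arXiv:2612.30958 (2026).
\bibitem{Borwein} P. B. Borwein, Rational approximations with real poles to $e^{-x}$ and
$x^n$, J. Approx. Theory 38 (1983), 279--283.
\bibitem{BE} P. Borwein, T. Erd\'elyi, Sharp extensions of Bernstein's inequality to
rational spaces, Mathematika 43 (1996), 413--423.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of
$Ax=b$, arXiv:2602.04842 (2026).
\bibitem{DK} V. Druskin, L. Knizhnerman, Extended Krylov subspaces: approximation of the
matrix square root and related functions, SIAM J. Matrix Anal. Appl. 19 (1998), 755--771.
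\bibitem{DKZ} V. Druskin, L. Knizhnerman, M. Zaslavsky, Solution of large scale
evolutionary problems using rational Krylov subspaces with optimized shifts, SIAM J. Sci.
Comput. 31 (2009), 3760--3780.
\bibitem{DLZ} V. Druskin, C. Lieberman, M. Zaslavsky, On adaptive choice of shifts in
rational Krylov subspace reduction of evolutionary problems, SIAM J. Sci. Comput. 32
(2010), 2485--2496.
\bibitem{Guettel} S. G\"uttel, Rational Krylov approximation of matrix functions: numerical
methods and optimal pole selection, GAMM-Mitt. 36 (2013), 8--31.
\bibitem{GS1} S. G\"uttel, S. Shao, Concentrated real-pole uniform-in-time approximation of
the matrix exponential, arXiv:2511.21858 (2025).
\bibitem{GS2} S. G\"uttel, S. Shao, Uniform-in-time rational approximation of the matrix
exponential with real poles, arXiv:2607.18018 (2026).
\bibitem{KDZ} L. Knizhnerman, V. Druskin, M. Zaslavsky, On optimal convergence rate of the
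rational Krylov subspace reduction for electromagnetic problems in unbounded domains, SIAM
J. Numer. Anal. 47 (2009), 953--971.
\bibitem{LT} B. Le Bailly, J.-P. Thiran, Optimal rational functions for the generalized
Zolotarev problem in the complex plane, SIAM J. Numer. Anal. 38 (2000), 1409--1424.
\bibitem{LR} N. Levenberg, L. Reichel, A generalized ADI iterative method, Numer. Math. 66
(1993), 215--233.
\bibitem{LS} A. L. Levin, E. B. Saff, Optimal ray sequences of rational functions connected
with the Zolotarev problem, Constr. Approx. 10 (1994), 235--273.
\bibitem{MR} S. Massei, L. Robol, Rational Krylov for Stieltjes matrix functions:
convergence and pole selection, BIT 61 (2021), 237--273.
\bibitem{Nem} A. S. Nemirovsky, Information-based complexity of linear operator equations,
J. Complexity 8 (1992), 153--175.
\bibitem{Ruhe} A. Ruhe, Rational Krylov sequence methods for eigenvalue computation, Linear
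Algebra Appl. 58 (1984), 391--405.
\bibitem{Saad} Y. Saad, Analysis of some Krylov subspace approximations to the matrix
exponential operator, SIAM J. Numer. Anal. 29 (1992), 209--228.
\bibitem{Sion} M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958), 171--176.
\bibitem{Smith} J. G. Smith, The information capacity of amplitude- and
variance-constrained scalar Gaussian channels, Inform. Control 18 (1971), 203--219.
\bibitem{XZ} F. Xue, T. Zhang, Uniform Chebyshev asymptotics for repeated-pole rational
approximation of the exponential, arXiv:2609.21028 (2026).
\end{thebibliography}

\end{document}
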